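# Ignoring rerandomization in Fisher randomization tests: the exact worst case with one covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who does not know how an experiment was rerandomized can still run Fisher's randomization test (FRT) as if the randomization had been complete. Existing justifications of this practice impose conditions on the designer's covariates and threshold, which are exactly what the analyst cannot inspect. We ask how large the type one error rate can be when these covariates are arbitrary. The answer depends on the *swap number* $\nu$, the width of the acceptance region divided by the largest change in imbalance caused by exchanging a treated unit and a control unit. Assume bounded fourth moments and standard regularity for the outcomes and the analyst's covariates, and a zero average treatment effect. With equal arms and one design covariate, the worst asymptotic error rate at level $\alpha$ over designs with $\nu\ge n$, for an integer $n\geq 0$, is exactly $(n+1)\alpha/(n+\alpha)$. This holds for the usual robust $t$-statistics, with or without covariate adjustment, and gives an optimal correction of the $p$-value. With any fixed number of design covariates and possibly unequal arms, $\nu\to\infty$ guarantees asymptotic validity, and no finite lower bound on $\nu$ does. The main tool is a sharp inequality for sums of random signs, which also determines the best constant in a lemma of Keller and Klein.

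## 1. Fisher's randomization test after undisclosed rerandomization

Rerandomization discards treatment assignments until the covariates are acceptably balanced (Morgan and Rubin, 2012). It is common in field experiments and often poorly documented (Bruhn and McKenzie, 2009). The exact FRT permutes the treatment within the acceptance set, so it is unavailable to an analyst who does not know that set. Heckman and Karapakula (2021) maximized the $p$-value over a specified family of designs. Zhao and Ding (2021, Corollary 6) studied the simpler *unrestricted* FRT, which permutes over all assignments. They proved that it is asymptotically valid with robust $t$-statistics under Mahalanobis rerandomization, and noted that it loses finite-sample exactness.

Their result fixes the balance threshold and assumes moment conditions on the designer's covariates. An analyst who knows neither cannot assess these assumptions. This raises the question we study: how wrong can the unrestricted FRT be if the designer's covariates are arbitrary?

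For one design covariate and equal arms, we answer the question exactly. Under regularity conditions on the analyst's data alone, suppose that the acceptance interval is at least $n$ swaps wide. Then ignoring the design multiplies the asymptotic odds of a false rejection by at most $1+1/n$, and this factor cannot be lowered. If the interval is narrower than one swap, the error rate can approach one. The worst case is approached in two ways: by a covariate with a few outliers under a fixed threshold, and by a bounded, nearly binary covariate under a stringent threshold. In the second case it does not help to know the covariate and adjust for it.

Li, Ding and Rubin (2018) and Li and Ding (2020) developed the fixed-threshold theory of rerandomization. Wang and Li (2022) allowed shrinking thresholds and growing dimension, provided that the acceptance probability dominates the error of a Gaussian approximation, and they discussed trimming the covariates. These results describe settings in which a Gaussian approximation holds. Our main result concerns settings in which it fails. Chen, Kiesel and Woody (2026) treated the complementary problem of dominant outcomes under complete randomization.

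We use the following notation. Write $\bar\Phi$ for the standard normal upper tail probability and $|\cdot|$ for the Euclidean norm. A *random sign* is uniform on $\{-1,1\}$. Limits are along sequences of finite populations with $N\to\infty$, and we suppress the index $N$. All proofs are in the supplementary material.

## 2. Basic setup

### 2.1. Potential outcomes and the unrestricted FRT

Unit $i=1,\dots,N$ has fixed potential outcomes $Y_i(0),Y_i(1)$, a treatment indicator $Z_i$, and an observed outcome $Y_i=Y_i(Z_i)$. Arm $z$ has $N_z=Np_z$ units. The weak null hypothesis $H_{0\mathrm N}$ states that $N^{-1}\sum_i\{Y_i(1)-Y_i(0)\}=0$. The strong null hypothesis $H_{0\mathrm F}$ states that $Y_i(1)=Y_i(0)$ for all $i$.

The analyst has centered covariates $x_i$ of fixed dimension. Following Zhao and Ding (2021), let $\hat\tau_*$ be the coefficient of $Z_i$ in one of four least squares fits:

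- $*=\mathrm N$: $Y_i$ on $(1,Z_i)$;
- $*=\mathrm R$: the residuals from the fit of $Y_i$ on $(1,x_i)$, on $(1,Z_i)$;
- $*=\mathrm F$: $Y_i$ on $(1,Z_i,x_i)$;
- $*=\mathrm L$: $Y_i$ on $(1,Z_i,x_i,Z_ix_i)$, as in Lin (2013).

Let $T_*$ be $\hat\tau_*$ divided by its Eicker–Huber–White standard error, with $T_*=0$ if the ratio is undefined. The unrestricted $p$-value $p_{\rm FRT}$ is the proportion of all assignments with $N_1$ treated units for which $|T_*|$, recomputed with the observed outcomes held fixed, is at least its observed value. All theorems below apply to each of the four statistics.

**Condition 1.** (i) $p_1$ has a limit in $(0,1)$. (ii) The first two moments of $\{Y_i(0),Y_i(1),x_i\}_{i=1}^N$ converge, and the limiting covariance matrix of $x_i$ is nonsingular. (iii) For $z=0,1$, the residual variance from the fit of $Y_i(z)$ on $(1,x_i)$ has a positive limit. (iv) $N^{-1}\sum_i\{Y_i(0)^4+Y_i(1)^4+|x_i|^4\}$ is bounded.

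### 2.2. Rerandomization and its swap number

The designer has covariates $d_i\in\mathbb R^J$, with $J$ fixed. They need not be related to the $x_i$, and we assume only that they are not all equal. Let $\hat\tau_d$ be their difference in means between the arms. The designer chooses a norm $\|\cdot\|$, which may depend on $N$ and the $d_i$, and draws $Z$ uniformly from
$$\mathcal A=\{Z:\|\hat\tau_d\|\le1\}.$$
Write $P$ for complete randomization and $P_{\mathcal A}=P(\cdot\mid\mathcal A)$ for the actual design.

Exchanging a treated unit $i$ with a control unit $j$ changes $\hat\tau_d$ by $(d_j-d_i)/(Np_1p_0)$. The acceptance region has diameter 2.

**Definition 1.** The swap number of the design is
$$\nu=\frac{2Np_1p_0}{\max_{i,j}\|d_i-d_j\|}.$$

With one covariate, equal arms and the rule $|\hat\tau_d|\le c$, we have $\nu=cN/\{2(\max_id_i-\min_id_i)\}$. The covariate can be a single index, such as a prognostic score.

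Mahalanobis rerandomization (ReM) accepts if $\hat\tau_d^\top\{\mathrm{cov}(\hat\tau_d)\}^{-1}\hat\tau_d\le a$. In this case $\nu=2(aNp_1p_0)^{1/2}/\Delta$, where $\Delta$ is the largest Mahalanobis distance between two units. If $h$ is the largest leverage of the centered $d_i$, then $(N-1)h\le\Delta^2\le4(N-1)h$. Hence $\nu$ is of order $(a/h)^{1/2}$.

## 3. Worst-case theory with one design covariate

### 3.1. The exact type one error rate

Theorem 1 bounds the error rate without any condition on the shape of the design covariate.

**Theorem 1.** Assume Condition 1, $H_{0\mathrm N}$, $N_1=N_0$ and $J=1$. Let $n\ge1$ be an integer. If $\nu\ge n$ for all $N$, then $\mathcal A$ is nonempty and, for every $\alpha\in(0,1)$,
$$\limsup_{N\to\infty}P_{\mathcal A}(p_{\rm FRT}\le\alpha)\le\frac{(n+1)\alpha}{n+\alpha}.$$

The odds of the right side equal $(1+1/n)\,\alpha/(1-\alpha)$. The theorem allows the acceptance probability to vanish and allows a few units to carry almost all of the covariate's variance. Theorem 2 shows that the bound is sharp even under the strong null hypothesis.

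**Theorem 2.** Fix $\alpha\in(0,1)$, an integer $n\ge0$ and $\epsilon>0$. There is a sequence of ReM experiments with $N_1=N_0$ and $J=1$, satisfying Condition 1 and $H_{0\mathrm F}$, such that $\nu$ has a limit in $(n+1-\epsilon,n+1)$ and
$$\lim_{N\to\infty}P_{\mathcal A}(p_{\rm FRT}\le\alpha)\ge\frac{(n+1)\alpha}{n+\alpha}-\epsilon .$$
The sequence can be chosen to have either of the following properties:

(a) the $d_i$ are bounded with positive limiting variance, the analyst uses $x_i=d_i-\bar d$, and $a$ is of order $1/N$;

(b) the threshold $a$ is fixed and $P(\mathcal A)$ has a positive limit.

The mechanism is as follows. Suppose that the covariate is binary apart from a small component proportional to the outcome. The binary part places the imbalance on a lattice. The small component shifts this lattice by an amount proportional to the test statistic. The acceptance interval can then contain $n$ lattice points when the statistic is insignificant and $n+1$ when it is significant. Theorem 1 says that no covariate does more harm than this.

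**Corollary 1.** Fix $\nu_0\ge0$ and let $n=\lfloor\nu_0\rfloor$. Consider all sequences satisfying Condition 1 and $H_{0\mathrm N}$ with $N_1=N_0$, $J=1$, $\mathcal A\neq\emptyset$ and $\nu\ge\nu_0$. The supremum of $\limsup_N P_{\mathcal A}(p_{\rm FRT}\le\alpha)$ over these sequences is $(n+1)\alpha/(n+\alpha)$.

### 3.2. Correcting the $p$-value

A designer who cannot release the covariate can still report the integer $n$.

**Corollary 2.** Under the assumptions of Theorem 1, the corrected $p$-value
$$\tilde p=\frac{(n+1)\,p_{\rm FRT}}{n+p_{\rm FRT}}$$
is asymptotically valid at every level. If a nondecreasing function $f:[0,1]\to[0,1]$ makes $f(p_{\rm FRT})$ asymptotically valid at every level for all such sequences, then $f(u)\ge(n+1)u/(n+u)$ for all $u\in(0,1)$.

Table 1 gives the numerical values. A width of one swap already reduces the worst error rate from 100% to less than twice the nominal level.

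**Table 1.** One design covariate and equal arms.

| $n$ | 0 | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| worst error rate at nominal 5% | 1 | 0.095 | 0.073 | 0.066 | 0.059 | 0.055 |
| nominal level giving worst rate 5% | none | 0.0256 | 0.0339 | 0.0380 | 0.0420 | 0.0457 |

### 3.3. An inequality for sums of random signs

The Gaussian theory rests on the fact that moving an interval away from the origin lowers its probability (Anderson, 1955). This is false for sums of random signs. Proposition 1 gives the exact extent of the failure.

**Proposition 1.** Let $R=\sum_{j=1}^mb_js_j$, where the $s_j$ are independent random signs and $|b_j|\le1$. Let $n\ge1$ be an integer, let $r\ge n$, and put $w(g)=P(|R+g|\le r)$. Then
$$w(g')\le(1+1/n)\,w(g)\qquad\text{whenever }|g|\le|g'|.$$
The constant is the best possible for every $n$.

Keller and Klein (2019, Lemma 3.1) proved the case $r=n=1$ with constant 5, for half-open intervals and independent symmetric summands bounded by one. They showed that the constant must be at least 2. Proposition 1 implies that it is exactly 2. To see this, condition on the absolute values of the summands, and shift both intervals slightly to the right to obtain the half-open version.

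## 4. Extension to several covariates and unequal arms

In general we obtain a sharp condition for validity, although not the exact error rate.

**Theorem 3.** (a) Assume Condition 1 and $H_{0\mathrm N}$. For any fixed $J$ and any sequence of norms, if $\nu\to\infty$, then $\limsup_NP_{\mathcal A}(p_{\rm FRT}\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.

(b) Fix $J\ge1$, $\alpha\in(0,1)$ and $0\le\nu_0<\infty$. There is a sequence of ReM experiments with equal arms, bounded $d_i$ and $x_i=d_i-\bar d$, satisfying Condition 1, $H_{0\mathrm F}$ and $\nu\ge\nu_0$, for which $\lim_NP_{\mathcal A}(p_{\rm FRT}\le\alpha)>\alpha$. If $\nu_0^2<\lceil J/2\rceil$, the limit can be made arbitrarily close to one.

For ReM, the condition in (a) is $a/h\to\infty$. It contains the validity statement in Corollary 6 of Zhao and Ding (2021), where $a$ is fixed and $h=O(N^{-1/2})$. For bounded standardized covariates, it holds when the nominal acceptance probability $P(\chi^2_J\le a)$ is much larger than $N^{-J/2}$. The moment bounds of Wang and Li (2022) require it to be much larger than $N^{-1/2}$, although they also cover growing $J$ and give a limiting distribution.

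## 5. A numerical example

The failure for $\nu<1$ also occurs in small experiments. Take $N=20$ with equal arms and no treatment effect. Ten units have outcome 1 and ten have outcome 0. The design covariate equals the outcome, except that unit 1 has outcome 0 and $d_1=6$. The designer requires $|\hat\tau_d|\le0.1$, so $\nu=1/6$.

Let $k$ be the number of treated units with outcome 1. Then $10\hat\tau_d=2k-10+6(2Z_1-1)$. Acceptance therefore means $k=2$ with $Z_1=1$, or $k=8$ with $Z_1=0$. There are $2\binom{10}2\binom92=3240$ such assignments among $184756$, and each balances the covariate means perfectly. Each also gives $p_{\rm FRT}=0.023$ with $T_{\rm N}$. The unrestricted test rejects the true null hypothesis at the 5% level with probability one, whereas the test that permutes within $\mathcal A$ always gives a $p$-value of one.

## 6. Discussion

Permuting within the acceptance set remains the way to obtain an exact test of the strong null hypothesis. When that set cannot be shared, we recommend that designers report the swap number. With one covariate, equal arms and $\nu\ge1$, the analyst can then use Corollary 2. The same conclusions hold for $p$-values from the normal approximation to $T_*$, because Lemma S3 below covers them too.

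The swap number gives a worst-case guarantee. A small value does not imply that the test fails for a particular covariate, and our least favorable covariates are closely tied to the outcome. Our guarantees are asymptotic and require regular outcomes. We have not determined the exact worst case for unequal arms or for $J\ge2$. The construction in Section S4 suggests that the latter involves counting lattice points in shifted balls.

# Supplementary Material

Section S1 proves Proposition 1. Section S2 bounds the tail of one linear statistic given that another is small. Section S3 reduces the $p$-value to a linear statistic. Section S4 proves the main results.

Throughout, $c$ and $C$ are positive constants that may change between occurrences. For a complete randomization, put $\xi_i=(Z_i-p_1)/(p_1p_0)^{1/2}$.

## S1. Proof of Proposition 1

The function $w$ is even and equals $P(|R-g|\le r)$. We may therefore take $0\le g\le g'$ and $b_j\ge0$. We use induction on $m$.

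Suppose that some $b_j\le(g+g')/2$. Let $w_j$ be the analog of $w$ without the $j$th term, so that $w(g)=\{w_j(g+b_j)+w_j(g-b_j)\}/2$. We have $|g+b_j|\le|g'+b_j|$ and $|g-b_j|\le|g'-b_j|$. The induction hypothesis then gives the result.

Otherwise, order the weights so that $1\ge b_1\ge\dots\ge b_m>(g+g')/2$. This case includes $m=0$. We partition the $2^m$ values of $R$, counted with multiplicity, into chains $c_1<\dots<c_l$ such that
$$c_1+c_l\le0,\qquad 2b_m\le c_{i+1}-c_i\le2. \tag{S1}$$
The construction is that of de Bruijn et al. (1951) and Kleitman (1970), with the weights added in decreasing order. Start with the single chain $(0)$. To add the weight $b=b_j$, replace each chain by
$$(c_1-b,\dots,c_l-b,\;c_l+b)\quad\text{and}\quad(c_1+b,\dots,c_{l-1}+b),$$
omitting the second if $l=1$. The only new increment is $2b$. The first chain has endpoint sum $c_1+c_l$. The second has endpoint sum $c_1+c_{l-1}+2b\le c_1+c_l$, because all earlier increments are at least $2b$. This proves (S1).

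Let $W=[g-r,g+r]$ and $W'=(g+r,g'+r]$, so that $[g'-r,g'+r]\subset W\cup W'$. Every increment exceeds $g+g'\ge g'-g$, so a chain has at most one point in $W'$.

A chain that meets $W'$ has $c_l>g+r$, and hence $c_1<-g-r\le g-r$. It therefore crosses $W$. If it has $k$ points in $W$, then $2(k+1)>2r\ge2n$, so $k\ge n$. Summing over chains gives $P(R\in W')\le w(g)/n$, which proves the inequality.

For sharpness, take $b_j=1$, $r=n$ and $m\equiv n+1\pmod 2$. The intervals for $g=0$ and $g'=1$ contain $n$ and $n+1$ points of $m+2\mathbb Z$, respectively. The probabilities of these points are asymptotically equal as $m\to\infty$. ∎

## S2. Conditional tails of linear statistics

### S2.1. Wide acceptance regions

The next lemma uses Fourier smoothing in the manner of Stone (1965).

**Lemma S1.** Consider a sequence of norms on $\mathbb R^J$ and of sums $S=\sum_{i=1}^m\xi_iy_i\in\mathbb R$ and $D=\sum_{i=1}^m\xi_ib_i\in\mathbb R^J$. Assume one of the following:

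(i) the $\xi_i$ are independent random signs;

(ii) the $\xi_i$ come from complete randomization with $m=N\to\infty$, $p_1$ has a limit in $(0,1)$, $\sum_iy_i=0$ and $\sum_ib_i=0$.

If $\limsup\sum_iy_i^2\le1$, $\max_i|y_i|\to0$ and $\max_i\|b_i\|\to0$, then eventually $P(\|D\|\le1)\ge c(1+m)^{-J/2}$. Moreover, for every $\zeta>0$,
$$\limsup P(|S|\ge\zeta\mid\|D\|\le1)\le2\bar\Phi(\zeta).$$

*Proof.* By John's ellipsoid theorem, a linear change of coordinates gives $|u|/\sqrt J\le\|u\|\le|u|$. Let $B$ be the unit ball of the norm, $\Sigma=\sum_ib_ib_i^\top$, and $v=\det(I+\Sigma)^{-1/2}$. Eventually $v\ge(1+m)^{-J/2}$. Define $(S^\circ,D^\circ)$ by replacing the $\xi_i$ with independent standard normal variables.

*Step 1: characteristic functions.* Fix $\theta\in\mathbb R$ and $\lambda>0$. For $|t|\le\lambda$, put $u_i=\theta y_i+t^\top b_i$, $q=\sum_iu_i^2$ and $\eta=\max_i|u_i|$. Then $\eta\to0$ uniformly in $t$. We claim that, uniformly in $t$,
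$$\big|Ee^{\mathrm i(\theta S+t^\top D)}-e^{-q/2}\big|\le o(1)\,e^{-q/4}+o(v). \tag{S2}$$

In case (i), this follows from $\sum_i\log\cos u_i=-q/2+O(\eta q)$.

In case (ii), let $\psi$ be the characteristic function of a standardized Bernoulli($p_1$) variable. Conditioning independent Bernoulli variables on their sum, as in Erdős and Rényi (1959), expresses the expectation as $F(u)/F(0)$, where
$$F(u)=\int_{|s|\le\pi\sqrt{p_1p_0}}\ \prod_i\psi(s+u_i)\,ds .$$
Since $\sum_iu_i=0$, we have $\sum_i(s+u_i)^2=ms^2+q$. For $|s|$ below a small constant $s_0$, the expansion $\log\psi(u)=-u^2/2+O(|u|^3)$ shows that the integrand is within $C(|s|+\eta)e^{-(ms^2+q)/4}$ of $e^{-(ms^2+q)/2}$. For the remaining $s$, each factor eventually has modulus at most $1-c$. Hence
$$F(u)=(2\pi/m)^{1/2}\big[e^{-q/2}+O\{(\eta+m^{-1/2})e^{-q/4}\}+O(e^{-cm})\big],$$
which gives (S2).

Since $q\ge t^\top\Sigma t/2-\theta^2\sum_iy_i^2$, we also have $\int_{|t|\le\lambda}e^{-q/4}dt=O(v)$.

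*Step 2: smoothing.* Let $V_1$ be an independent random vector whose characteristic function vanishes outside the Euclidean unit ball, and let $V=V_1/\lambda$. Fourier inversion and Step 1 give, uniformly over Borel sets $A\subset2B$,
$$E(e^{\mathrm i\theta S};D+V\in A)-E(e^{\mathrm i\theta S^\circ};D^\circ+V\in A)=o(v). \tag{S3}$$

Taking $\theta=0$ and $\lambda=1$ in Step 1 shows that the densities of $D+V_1$ and $D^\circ+V_1$ are at most $Cv$. Choose a ball that contains $V_1$ with probability at least $1/2$. It follows that
$$\sup_xP(D\in x+2B)\le Cv,\qquad\sup_xP(D^\circ\in x+2B)\le Cv. \tag{S4}$$

Diagonalizing $\Sigma$ gives $P(D^\circ\in B)\ge P(|D^\circ|\le1)\ge cv$. A change of variables in the Gaussian density gives $P(D^\circ\in\rho A)\le\rho^JP(D^\circ\in A)$ for $\rho\ge1$. Thus, for $0<\epsilon\le1/4$,
$$P(1-2\epsilon\le\|D^\circ\|\le1+2\epsilon)\le C\epsilon v. \tag{S5}$$
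The constants in (S4) and (S5) do not depend on $\lambda$ or $\epsilon$.

Choose $\lambda$ so that $P(|V|>\epsilon)\le\epsilon$. The events $\{D\in B\}$ and $\{D+V\in B\}$ can differ in two ways.

- One of them occurs and $|V|>\epsilon$. By (S4) and independence, this has probability at most $C\epsilon v$.
- We have $1-\epsilon\le\|D+V\|\le1+\epsilon$. By (S3)–(S5), this has probability at most $C\epsilon v+o(v)$.

The same bounds hold for $D^\circ$. Since $\epsilon$ is arbitrary, (S3) implies
$$E(e^{\mathrm i\theta S};D\in B)-E(e^{\mathrm i\theta S^\circ};D^\circ\in B)=o(v).$$
Taking $\theta=0$ proves the lower bound on $P(D\in B)$. Dividing shows that the two conditional characteristic functions differ by $o(1)$.

*Step 3: Gaussian comparison.* For a centered Gaussian vector and a symmetric convex set $B$, the inequality of Khatri (1967) and Šidák (1967) states that
$$P(|S^\circ|\ge\zeta\mid D^\circ\in B)\le P(|S^\circ|\ge\zeta).$$
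The conditional laws of $S^\circ$ are therefore tight, and every subsequential limit has two-sided tails at most $2\bar\Phi$. By Step 2 and Lévy's continuity theorem, the conditional laws of $S$ have the same subsequential limits. The portmanteau theorem completes the proof. ∎

Arguing by contradiction gives a uniform version of case (i) for $J=1$. For all $\zeta,\epsilon>0$ there is $\delta_0>0$ such that, for every $u>0$,
$$P(|S|\ge\zeta,|D|\le u)\le\{2\bar\Phi(\zeta)+\epsilon\}P(|D|\le u) \tag{S6}$$
whenever $\sum_iy_i^2\le1+\delta_0$, $\max_i|y_i|\le\delta_0$ and $\max_i|b_i|\le\delta_0u$.

### S2.2. Narrow acceptance intervals

**Lemma S2.** Fix an integer $n\ge1$ and $\zeta,\epsilon>0$, and put $\beta=2\bar\Phi(\zeta)$. There is $\delta>0$ with the following property. Let $S=\sum_{j=1}^ms_jy_j$ and $D=\sum_{j=1}^ms_jb_j$, with $m\ge1$ independent random signs $s_j$. If $|b_j|\le1$, $r\ge n$, $\max_j|y_j|\le\delta$ and $\sum_jy_j^2\le1+\delta$, then
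$$P(|S|\ge\zeta\mid|D|\le r)\le\frac{(n+1)\beta}{n+\beta}+\epsilon .$$
Moreover, $P(|D|\le r)\ge1/(8\sqrt m)$, whatever the $y_j$.

*Proof.* Chebyshev's inequality gives $P(|D|\le2\sqrt m)\ge3/4$. This range is covered by at most $3\sqrt m$ intervals of length 2, so
$$\sup_gP(|D+g|\le r)\ge1/(4\sqrt m). \tag{S7}$$
Proposition 1 now gives the last assertion.

For the main assertion, put $\Gamma=1+1/n$. Take $\zeta'\in(0,\zeta)$ and $\epsilon'>0$ such that $\beta'=2\bar\Phi(\zeta')+\epsilon'<1$. Let $\delta_0$ be the constant in (S6) for $(\zeta',\epsilon')$, and let $L=\lceil1/\delta_0\rceil$. Take an integer $k\ge L$ large enough that
$$\kappa=2^{1+L/2}Lk^{-1/4}<1/3,$$
and set $\delta=\min\{\delta_0,(\zeta-\zeta')/k\}$.

By appending zero terms, changing signs and reordering, we may assume $m\ge k$ and $b_1\ge b_2\ge\dots\ge0$. Let $S'$ and $D'$ be the sums over $j>k$, and define
$$R=\sum_{j\le k}s_jb_j,\qquad w(g)=P(|R+g|\le r),\qquad U(g)=\sup_{|g'|\ge|g|}w(g').$$
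Proposition 1 gives $w\le U\le\Gamma w$, and (S7) gives $U(0)\ge1/(4\sqrt k)$.

*Step 1: flattening the envelope near zero.* We show that
$$(1-3\kappa)\,U(0)\le\Gamma w(g)\qquad\text{for }|g|\le Lb_k. \tag{S8}$$
Let $I$ be a uniformly random subset of $\{1,\dots,k\}$ of size $L$. Define
$$w_I(g)=P(|R+g|\le r\mid s_j=1\text{ for all }j\in I),\qquad\bar w=E_Iw_I .$$
Then $\bar w(g)=E(\rho;|R+g|\le r)$, where $\rho=E_I\prod_{j\in I}(1+s_j)$. We have $E\rho=1$. For an independent copy $I'$ of $I$,
$$E\rho^2=E\,2^{|I\cap I'|}\le1+2^LL^2/k .$$
The Cauchy–Schwarz inequality and the lower bound on $U(0)$ give, for all $g$,
$$|\bar w(g)-w(g)|\le(2^LL^2/k)^{1/2}U(0)^{1/2}\le\kappa U(0).$$

Put $b_I=\sum_{j\in I}b_j\ge Lb_k$. If $0\le g\le Lb_k$ and $g'\ge0$, then $|b_I-g|\le b_I+g'$. Applying Proposition 1 to the $k-L$ terms outside $I$ gives $w_I(g')\le\Gamma w_I(-g)$. Averaging over $I$ yields
$$w(g')\le\Gamma w(-g)+(1+\Gamma)\kappa U(0).$$
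Since $w$ is even and $\Gamma\le2$, taking the supremum over $g'$ proves (S8).

Let $\tilde U$ equal $U(0)$ on $[-Lb_k,Lb_k]$ and $U$ elsewhere. It is even and nonincreasing in $|g|$, and
$$w\le\tilde U\le\Gamma'w,\qquad\text{where }\Gamma'=\Gamma/(1-3\kappa).$$

*Step 2: integrating over level sets.* Suppose that $b_k>0$. For $0<c<U(0)$, the set $\{\tilde U>c\}$ is an interval $[-u,u]$ with $u\ge Lb_k$, or an increasing union of such intervals. Since $\max_{j>k}b_j\le b_k\le\delta_0u$, (S6) applies to $(S',D')$ on each interval. Integrating over $c$ gives
$$E\{\tilde U(D');|S'|\ge\zeta'\}\le\beta'E\tilde U(D').$$
If $b_k=0$, then $D'=0$ and the same inequality follows directly from (S6).

Since $R$ is independent of $(S',D')$, we obtain
$$P(|S'|\ge\zeta',|D|\le r)\le\beta'E\tilde U(D'),\qquad P(|S'|<\zeta',|D|\le r)\ge\frac{1-\beta'}{\Gamma'}E\tilde U(D').$$
Also $|S-S'|\le k\delta\le\zeta-\zeta'$. Therefore
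$$P(|S|\ge\zeta\mid|D|\le r)\le\frac{\Gamma'\beta'}{\Gamma'\beta'+1-\beta'} .$$
Choose $\zeta'$ close to $\zeta$, then $\epsilon'$ small, and then $k$ large. The right side is then within $\epsilon$ of $\Gamma\beta/(\Gamma\beta+1-\beta)=(n+1)\beta/(n+\beta)$. ∎

## S3. A linear approximation to the $p$-value

The expansion below follows Zhao and Ding (2021). We need it outside an event of exponentially small probability, because $P(\mathcal A)$ may vanish.

**Lemma S3.** Assume Condition 1 and $H_{0\mathrm N}$. For each statistic there are numbers $y_i$ with
$$\sum_iy_i=0,\qquad\sum_iy_i^2\le1,\qquad\sum_iy_i^4=O(1/N),$$
and a set $\mathcal G$ of assignments with $P(\mathcal G^c)\le C\exp(-cN^{1/3})$, such that uniformly on $\mathcal G$,
$$p_{\rm FRT}=2\bar\Phi(|T_*|)+o(1)=2\bar\Phi(|S|)+o(1),\qquad S=\sum_i\xi_iy_i .$$
Under $H_{0\mathrm F}$, the vector $y$ is the normalized residual vector from the fit of the outcome on $1$ for $*=\mathrm N$, and on $(1,x_i)$ otherwise.

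*Proof.* Let $W_i$ range over the coordinates of $\{Y_i(0),Y_i(1),x_i\}$ and their squares and pairwise products. In each case $\sum_iW_i^2=O(N)$. Let $\mathcal G$ be the event that $|\sum_i(Z_i-p_1)W_i|\le N^{2/3}$ for all these choices.

Complete randomization is independent Bernoulli($p_1$) assignment conditioned on an event of probability at least $1/(N+1)$. Hoeffding's inequality therefore gives the bound on $P(\mathcal G^c)$. On $\mathcal G$, all first and second moments within the arms are within $O(N^{-1/3})$ of their population values. We work on $\mathcal G$ from now on.

*The numerator.* Let $\gamma_z$ be the slope in the population fit of $Y_i(z)$ on $(1,x_i)$. Put $\beta_z=0$ for $*=\mathrm N$, $\beta_z=p_1\gamma_1+p_0\gamma_0$ for $*=\mathrm R,\mathrm F$, and $\beta_z=\gamma_z$ for $*=\mathrm L$. Let $e_i(z)=Y_i(z)-\bar Y(z)-x_i^\top\beta_z$.

Write $\hat Y(z)$ and $\hat x(z)$ for the arm means. Each estimator has the form
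$$\hat\tau_*=\{\hat Y(1)-\hat x(1)^\top\hat\beta_1\}-\{\hat Y(0)-\hat x(0)^\top\hat\beta_0\}.$$
The fitted slopes are smooth functions of the arm moments, so $\hat\beta_z-\beta_z=O(N^{-1/3})$. Also $\hat x(z)=O(N^{-1/3})$. Under $H_{0\mathrm N}$, it follows that
$$\hat\tau_*=\frac1{Np_1p_0}\sum_i(Z_i-p_1)\{p_0e_i(1)+p_1e_i(0)\}+O(N^{-2/3}).$$

*The denominator.* The squared robust standard error is $\sum_ic_i^2\hat e_i^2$. Here $\hat e_i=Y_i-\hat Y(z)-\{x_i-\hat x(z)\}^\top\hat\beta_z$ in arm $z$, and the $c_i$ are the least squares weights of the coefficient of $Z_i$:

- For $*=\mathrm N,\mathrm R$, $c_i=(Z_i-p_1)/(Np_1p_0)$.
- For $*=\mathrm F$, $c_i$ is the residual from the fit of $Z_i$ on $(1,x_i)$, divided by the residual sum of squares.
- For $*=\mathrm L$, $c_i=\pm N_z^{-1}[1-\hat x(z)^\top V_z^{-1}\{x_i-\hat x(z)\}]$, where $V_z$ is the covariance matrix of $x_i$ in arm $z$ with divisor $N_z$.

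Since $\max_i|x_i|=O(N^{1/4})$, in all cases $c_i=\{1+o(1)\}(Z_i-p_1)/(Np_1p_0)$ uniformly in $i$. Thus $N$ times the squared standard error is $\sigma^2+o(1)$, where
$$\sigma^2=N^{-1}\sum_i\{e_i(1)^2/p_1+e_i(0)^2/p_0\}$$
has a positive limit. Set
$$y_i=\frac{p_0e_i(1)+p_1e_i(0)}{\sigma(Np_1p_0)^{1/2}}.$$
Convexity gives $\sum_iy_i^2\le1$, with equality under $H_{0\mathrm F}$. The other properties of $y$ are immediate. We have shown that $T_*=\{1+o(1)\}S+o(1)$ uniformly on $\mathcal G$.

*The reference distribution.* Take any sequence of assignments in $\mathcal G$. The imputed population $(Y_i,Y_i,x_i)_{i=1}^N$ satisfies $H_{0\mathrm F}$. It also satisfies Condition 1: its moments converge, its fourth moments are bounded, and its residual sum of squares is at least the sum of those from the two within-arm fits.

Apply the expansion above to this population, and use (S2) with $t=0$. The randomization distribution of $T_*$ converges to the standard normal, and hence its distribution function converges uniformly. Thus $p_{\rm FRT}-2\bar\Phi(|T_*|)\to0$ along every sequence in $\mathcal G$, which proves the uniform statement. ∎

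## S4. Proofs of the main results

Let $\zeta_\alpha$ solve $2\bar\Phi(\zeta_\alpha)=\alpha$. Suppose that $P(\mathcal A)$ is bounded below by a negative power of $N$. Then $P_{\mathcal A}(\mathcal G^c)\to0$, and Lemma S3 gives, for every $\zeta\in(0,\zeta_\alpha)$,
$$P_{\mathcal A}(p_{\rm FRT}\le\alpha)\le P_{\mathcal A}(|S|\ge\zeta)+o(1). \tag{S9}$$

**Proof of Theorem 1.** With equal arms, generate the complete randomization in two stages. First draw a uniform perfect matching $\mathcal M=\{(i_j,i_j')\}_{j\le N/2}$. Then set $\xi_{i_j}=s_j=-\xi_{i_j'}$, with independent random signs $s_j$. Given $\mathcal M$,
$$S=\sum_js_j(y_{i_j}-y_{i_j'}),\qquad\mathcal A=\Big\{\Big|\sum_js_jb_j\Big|\le\nu\Big\},\qquad b_j=\frac{d_{i_j}-d_{i_j'}}{\max_id_i-\min_id_i}.$$
Here $|b_j|\le1$, so Lemma S2 gives $P(\mathcal A)\ge1/(8\sqrt N)$. Also $\max_j|y_{i_j}-y_{i_j'}|=O(N^{-1/4})$.

It remains to control $\sum_j(y_{i_j}-y_{i_j'})^2=\sum_iy_i^2-2Q$, where $Q=\sum_jy_{i_j}y_{i_j'}$. We have $EQ=-\sum_iy_i^2/\{2(N-1)\}$.

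Reveal $\mathcal M$ one pair at a time, always revealing the partner of the unmatched unit with the largest $|y_i|$. At step $j$, all unmatched units have $|y_i|\le y_{(j)}$, the $j$th largest absolute value. Interchanging two candidate partners gives a bijection between the corresponding completions of the matching. It alters two pairs and changes $Q$ by at most $4y_{(j)}^2$. The Doob martingale of $Q$ therefore has increments bounded by $4y_{(j)}^2$. For fixed $\delta>0$, the Azuma–Hoeffding inequality gives
$$P(|Q-EQ|>\delta/4)\le2\exp\Big(-c\delta^2\Big/\sum_iy_i^4\Big)\le2\exp(-c'N).$$

For large $N$, Lemma S2 applies with $r=\nu$ to every matching outside this event. Averaging over matchings gives
$$P_{\mathcal A}(|S|\ge\zeta)\le\frac{(n+1)\,2\bar\Phi(\zeta)}{n+2\bar\Phi(\zeta)}+\epsilon+16\sqrt N\,e^{-c'N}.$$
Use (S9), and then let $\epsilon\downarrow0$ and $\zeta\uparrow\zeta_\alpha$. ∎

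**Proof of Theorem 3(a).** We have $\hat\tau_d=\sum_i\xi_ib_i$, where $b_i=(d_i-\bar d)/\{N(p_1p_0)^{1/2}\}$. These vectors sum to zero and satisfy $\|b_i\|\le2(p_1p_0)^{1/2}/\nu\to0$. Apply Lemma S1(ii) and (S9), and let $\zeta\uparrow\zeta_\alpha$. ∎

**Proof of Theorems 2(a) and 3(b).** *The construction.* Take $N$ even with equal arms, so that $\xi_i=\pm1$. Divide the units into categories $j=0,\dots,J$ of sizes $M_j=N/(J+1)+O(1)$, with parities that do not change with $N$. Identify $\mathbb R^J$ with the hyperplane $H$ of vectors in $\mathbb R^{J+1}$ that sum to zero. The vector $K$, whose $j$th entry is the sum of the $\xi_i$ in category $j$, lies in
$$\Lambda=\{k\in H\cap\mathbb Z^{J+1}:k_j\equiv M_j\ (\mathrm{mod}\ 2)\text{ for all }j\}.$$
Fix a nonzero $k^*\in\Lambda$. Put $r_0=|k^*|$ and $u^*=k^*/r_0$, and let $m_0$ be the number of $k\in\Lambda$ with $|k|<r_0$.

Choose outcomes $Y_i(0)=Y_i(1)=Y_i\in\{-1,0,1\}$ that sum to zero in each category, with at most one zero per category. Write $S_0=N^{-1/2}\sum_i\xi_iY_i$. For small $\eta>0$, let $d_i$ be the projection onto $H$ of the unit's category indicator vector, plus $\eta N^{-1/2}Y_iu^*$. Then
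$$D:=\sum_i\xi_id_i=K+\eta S_0u^*.$$

The covariance matrix of the $d_i$ on $H$ is $I/(J+1)+O(1/N)$. Put $r=r_0-\eta\zeta_\alpha$ and use ReM with $a=(J+1)r^2/N$. The event $\mathcal A$ then lies between two events of the form $\{|D|\le r+O(1/N)\}$. Since $\Delta^2\to2(J+1)$, we have $\nu\to r/\sqrt2$.

*The limit as $N\to\infty$.* Put
$$\pi_N=\binom N{N/2}^{-1}\prod_j\binom{M_j}{\lfloor M_j/2\rfloor},$$
which is of order $N^{-J/2}$. We have $P(K=k)\le\pi_N$ for every $k$, and $P(K=k)/\pi_N\to1$ for each fixed $k\in\Lambda$.

Given $K=k$, the categories are independently and completely randomized, and $S_0$ has mean zero. For fixed $k$, the finite-population central limit theorem shows that $S_0$ converges to a standard normal variable $G$. For all $k$, the bound of Hoeffding (1963) for sampling without replacement gives $P(|S_0|\ge s\mid K=k)\le2e^{-s^2/4}$. Acceptance requires $\eta|S_0|\ge|k|-2r_0$, so dominated convergence applies to the sum over $k$.

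Define $W_\eta(s)=\#\{k\in\Lambda:|k+\eta su^*|\le r\}$. We conclude that $P(\mathcal A)/\pi_N\to EW_\eta(G)>0$. Under $P_{\mathcal A}$, the limiting density of $S_0$ is proportional to $W_\eta$ times the standard normal density.

Condition 1 holds with $x_i=d_i-\bar d$. The slope of $Y_i$ on $d_i$ is $O(N^{-1/2})$, and $D$ is bounded on $\mathcal A$. Thus the variable $S$ in Lemma S3 equals $\{1+o(1)\}S_0+o(1)$ on $\mathcal A$, for all four statistics. It follows that
$$\lim_NP_{\mathcal A}(p_{\rm FRT}\le\alpha)=\frac{E\{W_\eta(G);|G|\ge\zeta_\alpha\}}{EW_\eta(G)}. \tag{S10}$$

*The limit as $\eta\downarrow0$.* Fix $s$. For small $\eta$, all points with $|k|<r_0$ are counted in $W_\eta(s)$, and no point with $|k|>r_0$ is counted. For $|k|=r_0$,
$$|k+\eta su^*|^2-r^2=2\eta(sk^\top u^*+r_0\zeta_\alpha)+\eta^2(s^2-\zeta_\alpha^2).$$
If $|s|<\zeta_\alpha$, no such point is counted for small $\eta$. If $|s|>\zeta_\alpha$, the point $-\mathrm{sign}(s)k^*$ is counted. Bounded convergence on $\{|G|<\zeta_\alpha\}$ and Fatou's lemma on its complement show that the lower limit of (S10) is at least
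$$\frac{(m_0+1)\alpha}{(m_0+1)\alpha+m_0(1-\alpha)}=\frac{(m_0+1)\alpha}{m_0+\alpha}>\alpha .$$

*The choice of $k^*$.*

- For Theorem 2(a), take $J=1$, $M_0\equiv M_1\equiv n+1\pmod 2$ and $k^*=(n+1)(1,-1)$. Then $m_0=n$ and $r_0/\sqrt2=n+1$.
- For the first claim of Theorem 3(b), take any $k^*$ with $r_0/\sqrt2>\nu_0$.
- For the second claim, make exactly $2\lceil J/2\rceil$ categories odd. Let $k^*$ have equally many entries $1$ and $-1$ in these categories, and zeros elsewhere. Then $m_0=0$ and $r_0^2/2=\lceil J/2\rceil$. ∎

**Proof of Theorem 2(b).** Take equal arms and outcomes $Y_i(0)=Y_i(1)=Y_i=\pm1$ that sum to zero. Let the analyst's covariates be orthogonal to the outcomes and satisfy Condition 1. Then $S=N^{-1/2}\sum_i\xi_iY_i$ in Lemma S3.

Fix $k\ge n+1$ with $k\equiv n+1\pmod2$. Set $d_i=1$ for $i\le k$ and $d_i=\eta N^{-1/2}Y_i$ for $i>k$. Put $r=n+1-\eta\zeta_\alpha$, and use the fixed threshold $a=r^2/(k+\eta^2)$. Then $\nu\to r$.

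The acceptance rule is $|K+\eta S+o(1)|\le r+o(1)$, where now $K=\sum_{i\le k}\xi_i$. The pair $(K,S)$ converges to $(K_\infty,G)$, where $K_\infty$ is a sum of $k$ independent random signs and is independent of $G$. Thus $P(\mathcal A)$ has a positive limit, and (S10) holds with $W_\eta(s)=P(|K_\infty+\eta s|\le r)$.

As $\eta\downarrow0$,
$$W_\eta(s)\to P(|K_\infty|\le n-1)+P(K_\infty=n+1)\,1(|s|>\zeta_\alpha)$$
for $|s|\ne\zeta_\alpha$. If $n=0$, the first term vanishes and (S10) tends to one. If $n\ge1$, then $P(K_\infty=n+1)/P(|K_\infty|\le n-1)\to1/n$ as $k\to\infty$. Taking $k$ large and then $\eta$ small proves the result. ∎

**Proof of Corollaries 1 and 2.** In Corollary 1, the upper bound is Theorem 1 for $n\ge1$ and is trivial for $n=0$. The lower bound is Theorem 2 with $\epsilon<n+1-\nu_0$.

For Corollary 2, let $g(u)=(n+1)u/(n+u)$, an increasing bijection of $[0,1]$. Since $\tilde p\le\alpha$ is equivalent to $p_{\rm FRT}\le g^{-1}(\alpha)$, Theorem 1 gives validity. Suppose that $f(u)<g(u)$ for some $u\in(0,1)$, and choose $\alpha$ strictly between these values. Then $p_{\rm FRT}\le u$ implies $f(p_{\rm FRT})\le\alpha$. By Theorem 2, the former event has limiting probability greater than $\alpha$ for some admissible sequence, so $f(p_{\rm FRT})$ is not valid. ∎
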